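# Conditional gradient algorithms for smooth convex learning: near-optimal sample complexity in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study norm-penalized learning when the norm is accessible only through linear minimization, and the risk only through examples. Every loss is assumed convex and smooth. We give a one-pass conditional gradient algorithm whose expected error on a ball of radius $D$, after $N$ linear minimizations and $n$ examples, is
$$O\big(L_fD^2/N+\sigma D\rho_n+LD^2\rho_n^2\ln^3N\big).$$
Here $L_f$ and $L$ are the smoothness constants of the risk and of the losses, $\sigma$ is the gradient noise at the optimum, and $\rho_n$ is a Rademacher complexity of linear forms. The first term is the usual rate with exact gradients. For every norm, the other two match the minimax risk of learning over the ball, up to a constant and up to logarithms respectively. The assumption on the losses cannot be dropped. With merely unbiased gradients of bounded variance, there are geometries with $\rho_n=O(n^{-1/2})$ in which every method querying feasible points needs order $\epsilon^{-3}$ gradients.

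## 1 Introduction

Many learning tasks ask for an approximate solution of
$$\min_{x\in K}\ f(x)+\kappa\|x\|,\qquad f(x)=\mathbf E\,\ell(x,\xi),\tag{1.1}$$
where $K$ is a closed convex cone and $\ell(\cdot,\xi)$ is the smooth convex loss on a random example $\xi$. Stochastic proximal algorithms [10, 15, 21] use examples economically. However, they need a distance-generating function with a tractable prox-mapping, and their bounds grow with the variation of that function.

The conditional gradient algorithm COCG [2, 8] needs no such function. With exact gradients, its error after $N$ linear minimizations is $O(L_fD^2/N)$ in any norm. The largest experiment in [2] runs it on mini-batches, without a bound on the number of examples required. We determine how many examples suffice to keep this rate.

Write $T=LD^2/\epsilon$ and $S=\sigma^2D^2/\epsilon^2$, and ignore logarithms. In the earlier bounds, $\sigma$ bounds the noise on the whole domain. Independent mini-batches use $ST$ examples [9]. Variance reduction lowers this to $S+T^2$ [22], with an analogue in $\ell_1$ geometry [4]. For a sum of $n_0$ losses it gives $n_0+T^2$ [9] or $n_0+\sqrt{n_0}\,T$ [5] gradient evaluations. Sliding methods [9, 16] avoid the term $T^2$ by simulating Euclidean projections. Their constants are then Euclidean, and can exceed those measured in the penalty norm by a factor polynomial in the dimension.

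Our results are the following.

- For convex smooth losses, we give a conditional gradient algorithm that makes $O(T)$ linear minimizations and uses $O(\tau S+\tau T\ln^3T)$ examples. Here $\tau$ is a type constant, which is logarithmic in the dimension for the $\ell_1$, group-lasso and trace norms. Only the noise at the optimum counts.
- For every norm, we show that no estimator over the ball does substantially better, even one that sees the losses in full.
- We show that under unbiasedness and bounded variance alone, the count $ST$ is optimal in some geometries with bounded $\tau$.

Rates of this form were known for mirror descent, given a good distance-generating function, and for losses of a scalar prediction [10, 19, 21]. For general norms, mirror descent is known to match Rademacher lower bounds under additional geometric conditions [20], while empirical risk minimization pays for the dimension [7].

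The algorithm combines known devices. Gradients are estimated along a dyadic tree, as in [4], and their variance is bounded by a Bregman divergence, as in [13]. Iterates are pulled towards a reference point, as in the negative momentum of [1]. The new step is to apply a weak pull at *every* scale of the tree. The resulting gains in Jensen's inequality pay for all the gradient errors, so no strongly convex function is needed.

## 2 Problem statement

Let $K$ be a closed convex cone in a Euclidean space $E$, and let $\|\cdot\|$ be a norm on $E$. Smoothness may be measured in a second norm $|\cdot|$, scaled so that $\max\{|x|:\|x\|\le1\}=1$. The setting of [2] is $|\cdot|=\|\cdot\|$. The dual norms satisfy $\|g\|_*\le|g|_*$. The letters $C,c$ denote positive absolute constants.

**Penalized learning formulation** For $\kappa\ge0$ and $D\in(0,\infty]$, put
$$\mathrm{Opt}=\min_{x\in X}\{F(x)=f(x)+\kappa\|x\|\},\qquad X=\{x\in K:\|x\|\le D\}.\tag{2.1}$$
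We assume that a minimizer $x_*$ exists. If $D=\infty$, or if $D$ bounds the norm of a solution of (1.1), then solving (2.1) solves (1.1). The case $\kappa=0$ is the constrained formulation.

**Oracles** Examples are i.i.d., $f$ is finite, and $f'=\mathbf E\,\ell'(\cdot,\xi)$.

**(A) [Minimization oracle]** For any $w$ we can compute a point $x[w]\in\operatorname{Argmin}\{\langle w,x\rangle:x\in K,\ \|x\|\le1\}$.

**(B) [Losses]** Each $\ell(\cdot,\xi)$ is convex on $E$, and for all $x,y\in E$,
$$|\ell'(x,\xi)-\ell'(y,\xi)|_*\le L|x-y|,\qquad \mathbf E\,|\ell'(x_*,\xi)-f'(x_*)|_*^2\le\sigma^2 .$$

We write $L_f\in(0,L]$ for a Lipschitz constant of $f'$ in the same norms.

**Complexity of the norm** Let $\theta_1,\theta_2,\dots$ be independent uniform signs. Let $\tau_n$ be the least number such that
$$\mathbf E\Big\|\sum_{i=1}^n\theta_ig_i\Big\|_*^2\le\tau_n\sum_{i=1}^n|g_i|_*^2\quad\text{for all }g_1,\dots,g_n\in E,\tag{2.2}$$
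and set $\rho_n=\sqrt{\tau_n/n}$. The sequence $\tau_n$ is nondecreasing, and $1\le\tau_n\le n$.

## 3 Conditional gradient algorithm with dyadic memory

Given $\mu\ge0$, with $\mu>0$ if $D=\infty$, put $v[w]=s\,x[w]$, where $s$ minimizes $s(\langle w,x[w]\rangle+\kappa)+\mu s^2$ over $0\le s\le D$. One oracle call thus gives
$$v[w]\in\operatorname{Argmin}_{v\in X}\ \{\langle w,v\rangle+\kappa\|v\|+\mu\|v\|^2\}.\tag{3.1}$$

For an integer $t\ge1$, obtain $p(t)$ by replacing the last 1 in the binary expansion of $t$ with 0. For example, $p(7)=6$, $p(6)=4$ and $p(4)=0$. Fix an integer $b\ge1$.

**A run of depth $J\ge1$** starts from $x_0\in X$ and uses
$$\gamma=2^{-J},\qquad\alpha=\frac1{2J},\qquad n_J=bJ2^J .$$
Let $w_0$ be the mean of $\ell'(x_0,\xi)$ over $n_J$ fresh examples. For $t=1,\dots,2^J$, compute
$$\tilde x_t=(1-\gamma)x_{t-1}+\gamma\,v[w_{t-1}].\tag{3.2}$$
If $t<2^J$, draw $b_t=b\,(t-p(t))$ fresh examples and set
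$$x_t=(1-\alpha)\tilde x_t+\alpha x_{p(t)},\qquad w_t=w_{p(t)}+\frac1{b_t}\sum_{i=1}^{b_t}\big[\ell'(x_t,\xi_i)-\ell'(x_{p(t)},\xi_i)\big].\tag{3.3}$$
The run returns $\tilde x_{2^J}$. It makes $2^J$ oracle calls and uses $\frac32n_J$ examples.

**The algorithm** proceeds in stages $J=1,2,\dots$. Stage $J$ consists of six runs of depth $J$. Each run starts from the output of the preceding one, and $\hat x_J$ denotes the output of stage $J$. Including the initialization below, the total numbers of oracle calls and examples up to that point satisfy
$$2^J\le N\le12\cdot2^J,\qquad n\le18\,n_J.\tag{3.4}$$

**Theorem 3.1.** *Assume (A), (B) and $D<\infty$. Take $\mu=0$ and start from $v[w]$, where $w$ is the mean of $\ell'(0,\xi)$ over $b$ examples. Then for all $b$ and $J$,*
$$\mathbf E F(\hat x_J)-\mathrm{Opt}\le C\Big(\frac{L_fD^2}{N}+\sigma D\rho_n+LD^2\rho_n^2\ln^3N\Big).\tag{3.5}$$

This version does not use $L$, $L_f$, $\sigma$, $\tau_n$ or $|\cdot|$. Hence (3.5) holds for all admissible norms $|\cdot|$ simultaneously.

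A notable feature of COCG is that a loose a priori radius does not affect its guarantee. When the constants are known, our algorithm needs no valid radius at all.

**Theorem 3.2.** *Assume (A), (B) and $D=\infty$. Fix $\tau\ge\tau_n$ and any $\tilde D>0$. Start from $0$, and in stage $i$ use*
$$\mu=\frac{6L_f}{2^i}+\frac{16\tau Li^3}{n_i}+\frac{\sigma}{\tilde D}\sqrt{\frac{2\tau}{n_i}} .$$
*Then*
$$\mathbf E F(\hat x_J)-\mathrm{Opt}\le C\Big[\Big(\frac{L_f}{N}+\frac{\tau L\ln^3N}{n}\Big)\|x_*\|^2+\sigma\sqrt{\frac\tau n}\Big(\tilde D+\frac{\|x_*\|^2}{\tilde D}\Big)\Big].$$

**Corollary 3.3.** *Assume (A), (B), $\sup_n\tau_n\le\tau$ and $\epsilon\le L_f\bar D^2/2$, where $\bar D=D$ if $D<\infty$ and $\bar D=\|x_*\|$ otherwise. Put $\Theta=\ln(L_f\bar D^2/\epsilon)$. For suitable $b$ and $J$, expected accuracy $\epsilon$ is reached with $O(L_f\bar D^2/\epsilon)$ oracle calls and:*

*(i) $O(\tau\sigma^2D^2/\epsilon^2+\tau LD^2\Theta^3/\epsilon)$ examples, if $D<\infty$;*

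*(ii) $O(n_0\Theta+\tau L\bar D^2\Theta^3/\epsilon)$ gradients of individual losses, if $f$ is an average of $n_0$ losses and the gradients at the initialization and at the start of each run are computed exactly.*

All proofs are in the appendix.

**Remarks** Each example is used for at most two gradient evaluations and then discarded. Only the pairs $(x_a,w_a)$ with $a=t,p(t),p(p(t)),\dots$ are stored, at most $J+1$ in all. The bundle version of COCG remembers the latest iterates, whereas (3.3) remembers at most one per time scale.

For nonnegative losses one may take $\sigma^2=8Lf(x_*)$. So a small optimal risk gives a fast rate automatically.

## 4 Lower bounds

The first term of (3.5) cannot be improved in general for methods that output combinations of oracle answers, as the $\ell_1$ ball in high dimension shows [11]. The other two terms are necessary for *each* norm.

**Proposition 4.1.** *Let $K=E$, $\kappa=0$, $D<\infty$ and $n\ge2$, and fix $\|\cdot\|$, $|\cdot|$, $L$ and $\sigma$. For every estimator $\hat x\in X$ that observes $n$ losses in full, there is a distribution satisfying (B) with*
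$$\mathbf EF(\hat x)-\mathrm{Opt}\ge c\Big(\sigma D\rho_n+\frac{LD^2\rho_n^2}{\ln^4n}\Big).$$

For comparison, Theorem 3.1 with $b=1$ gives $C(\sigma D\rho_n+LD^2\rho_n^2\ln^3n)$.

Now replace (B) by the usual assumption of stochastic approximation. An *unbiased oracle* receives $x,x'\in X$, draws a fresh $\xi$, and returns $G(x,\xi)$ and $G(x',\xi)$. On $X$ it satisfies $\mathbf EG(x,\xi)=f'(x)$ and $\mathbf E|G(x,\xi)-f'(x)|_*^2\le\sigma^2$.

**Proposition 4.2.** *Let $D<\infty$ and $\epsilon\le c\min(L_fD^2,\sigma D)$. There are $E,K,\|\cdot\|,|\cdot|$, depending on these parameters, with $\sup_n\tau_n\le C$ and the following property. Suppose that a randomized method solves (2.1) with $\kappa=0$ to expected accuracy $\epsilon$, for every convex $f$ with $L_f$-Lipschitz gradient and every unbiased oracle. Then it makes at least $cL_f\sigma^2D^4/\epsilon^3$ calls in the worst case.*

Conditional gradient with independent mini-batches attains this order, so it is optimal in these geometries. The proof uses a quadratic variation norm of James type [12] and the probabilistic chain technique of [3]. For an optimality result on mini-batching in the nonconvex case, see [6].

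## 5 Examples

**Sparse and low-rank regression** Take $|\cdot|=\|\cdot\|$ to be the $\ell_1$, group-lasso or trace norm. Then $\tau_n\le C\ln(2\dim E)$ [14]. For the squared loss with design vectors in the dual unit ball, $L=1$. On a finite data set, Corollary 3.3 keeps the rate of COCG with logarithmically many passes and mini-batches of polylogarithmic average size, provided $L/L_f$ is bounded.

**Multi-class classification** For the logistic loss with a trace-norm penalty, let $|\cdot|$ be the Frobenius norm. Then $\tau_n=1$, and $L$ is at most the largest squared Euclidean norm of a feature vector. The bounds have no explicit dependence on the numbers of classes and features.

**Geometries without a good distance-generating function** Take $L_f=\sigma=D=1$ in Proposition 4.2. A distance-generating function of variation $\Omega$ would give a method making $O(\Omega/\epsilon^2+\sqrt{\Omega/\epsilon})$ calls [15]. Therefore $\Omega\ge c/\epsilon$, although $\tau_n\le C$. Theorem 3.1 is unaffected by this.

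## 6 Conclusion

For convex smooth losses, a linear minimization oracle and one pass over the data suffice to learn over any norm ball at nearly the minimax rate. The number of linear minimizations has the same order as in the classical bound with exact gradients. We have not determined which logarithmic factors in the last term of (3.5) are necessary.

## Appendix A Proofs of the upper bounds

Put $R=\|x_*\|$ and $B(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. In Theorem 3.1, take $\tau=\tau_n$. All iterates and gradient estimates are square integrable, by induction using (B) and either $\|v[w]\|\le D$ or $\|v[w]\|\le\|w\|_*/(2\mu)$.

**Lemma A.1.**

*(a) $\mathbf E|\ell'(x,\xi)-\ell'(y,\xi)|_*^2\le2LB(x,y)$.*

*(b) $B(x,x_*)\le F(x)-\mathrm{Opt}$ for $x\in X$.*

*(c) The mean $\bar g$ of $k\le n$ independent copies of a random vector $g$ satisfies $\mathbf E\|\bar g-\mathbf Eg\|_*^2\le(4\tau/k)\,\mathbf E|g|_*^2$.*

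*Proof.* (a) The function $\varphi(z)=\ell(z,\xi)-\ell(y,\xi)-\langle\ell'(y,\xi),z-y\rangle$ is nonnegative on $E$. Minimizing its quadratic upper bound at $x$ gives $0\le\varphi(x)-|\varphi'(x)|_*^2/(2L)$. Take expectations.

(b) This is the optimality condition $\langle f'(x_*),x-x_*\rangle+\kappa\|x\|-\kappa R\ge0$.

(c) Symmetrization gives $\mathbf E\|\sum_i(g_i-\mathbf Eg)\|_*^2\le4\,\mathbf E\|\sum_i\theta_ig_i\|_*^2$. Apply (2.2) conditionally on the $g_i$. ∎

### A.1 Dyadic blocks

Fix a run of depth $J$. A *block of level $j$* is an interval $[a,a+2^j]\subset[0,2^J]$ with $a$ divisible by $2^j$. For $j\ge1$, its midpoint $h=a+2^{j-1}$ satisfies $p(h)=a$. Define
$$\gamma_0=\gamma,\qquad\gamma_j=(1-\gamma_{j-1})(1-\alpha)\gamma_{j-1}+\gamma_{j-1}.$$
By induction from (3.2) and (3.3),
$$\tilde x_{a+2^j}=(1-\gamma_j)x_a+\gamma_j\bar v,\tag{A.1}$$
where $\bar v$ is a convex combination of the points $v[w_t]$, $a\le t<a+2^j$. Let $q$ be the same combination of the numbers $\|v[w_t]\|^2$, so that $\|\bar v\|^2\le q\le D^2$. With subscripts 1 and 2 for the two halves of the block,
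$$\gamma_jq=(1-\gamma_{j-1})(1-\alpha)\gamma_{j-1}q_1+\gamma_{j-1}q_2,\tag{A.2}$$
and likewise for $\bar v$.

Clearly $\gamma_j\le2^j\gamma$, which is at most $1/2$ for $j<J$. Also $\gamma_j\ge(2-\alpha)\gamma_{j-1}(1-\gamma_{j-1}/2)$, so $\gamma_j^{-1}\le(\gamma_{j-1}^{-1}+1)/(2-\alpha)$. Iterating,
$$\frac1{\gamma_J}\le\Big(1-\frac\alpha2\Big)^{-J}+\frac1{1-\alpha}\le\frac43+2,\qquad\text{so}\quad\gamma_J\ge0.3.\tag{A.3}$$

Define the potential and its linear perturbations by
$$H(x)=F(x)-\mathrm{Opt}+2L_f\gamma\|x\|^2,\qquad H_e(x)=H(x)+\langle e,x-x_*\rangle .$$
Within a block, we treat the gradient error at its left end as part of the objective.

**Lemma A.2.** *Consider a block $[a,a+2^j]$. Let $e=w_a-f'(x_a)$, and let $\mathbf E_a$ denote expectation given the history up to and including $w_a$. Then*
$$\mathbf E_aH_e(\tilde x_{a+2^j})\le(1-\gamma_j)H_e(x_a)+\gamma_j\big[\mu R^2+(\lambda_j-\mu)\mathbf E_aq\big],\qquad\lambda_j=6L_f\gamma+\frac{4j\tau L\gamma}{\alpha b}.$$

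*Proof.* **Level 0.** Write $x=x_a$, $w=w_a$, $v=v[w]$, $x^+=\tilde x_{a+1}$, $r=\|x\|$ and $s=\|v\|$. Smoothness gives
$$f(x^+)+\langle e,x^+\rangle\le f(x)+\langle e,x\rangle+\gamma\langle w,v-x\rangle+\tfrac12L_f\gamma^2(r+s)^2 .$$
By (3.1) and the convexity of $f$,
$$\langle w,v-x\rangle+\kappa s\le f(x_*)-f(x)+\langle e,x_*-x\rangle+\kappa R+\mu R^2-\mu s^2 .$$
Next, $\|x^+\|\le(1-\gamma)r+\gamma s$, and so
$$\|x^+\|^2\le(1-\gamma)r^2+\gamma s^2-\gamma(1-\gamma)(r-s)^2 .$$
Since $(r+s)^2\le2(r-s)^2+8s^2$ and $\gamma\le\frac12$, it follows that
$$2L_f\gamma\|x^+\|^2+\tfrac12L_f\gamma^2(r+s)^2\le(1-\gamma)\,2L_f\gamma r^2+6L_f\gamma^2s^2 .$$
Together these give $H_e(x^+)\le(1-\gamma)H_e(x)+\gamma[\mu R^2+(\lambda_0-\mu)s^2]$.

**Level $j\ge1$.** Write $\gamma'=\gamma_{j-1}\le\frac12$, $x^+=\tilde x_{a+2^j}$, and
$$U_i=\mu R^2+(\lambda_{j-1}-\mu)\mathbf E_aq_i,\qquad V=\mathbf E_aB(x_a,x_h).$$

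Since $x_h=(1-\alpha)\tilde x_h+\alpha x_a$, we have
$$(1-\alpha)f(\tilde x_h)+\alpha f(x_a)-f(x_h)=(1-\alpha)B(\tilde x_h,x_h)+\alpha B(x_a,x_h)\ge\alpha B(x_a,x_h).$$
The function $H_e-f$ is convex. The induction hypothesis for the first half therefore yields
$$\mathbf E_aH_e(x_h)\le\big(1-(1-\alpha)\gamma'\big)H_e(x_a)+(1-\alpha)\gamma'U_1-\alpha V.\tag{A.4}$$

Write $w_h-f'(x_h)=e+\delta$. Here $\delta$ is the sampling error of the batch of size $b2^{j-1}$, which is drawn after $x_h$ is determined. By Lemma A.1(a) and (c),
$$\mathbf E_a\delta=0,\qquad\mathbf E_a\|\delta\|_*^2\le\frac{8\tau LV}{b2^{j-1}} .$$
The induction hypothesis for the second half concerns $H_{e+\delta}$. By (A.1),
$$H_{e+\delta}(x^+)-(1-\gamma')H_{e+\delta}(x_h)=H_e(x^+)-(1-\gamma')H_e(x_h)+\gamma'\langle\delta,\bar v_2-x_*\rangle .$$
Using $\mathbf E_a\langle\delta,x_*\rangle=0$ and $\|\bar v_2\|\le\sqrt{q_2}$, we obtain
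$$\mathbf E_aH_e(x^+)\le(1-\gamma')\mathbf E_aH_e(x_h)+\gamma'U_2+\gamma'\,\mathbf E_a\big[\|\delta\|_*\sqrt{q_2}\big].\tag{A.5}$$
By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the last term is at most
$$\frac\alpha2V+\frac{4\tau L\gamma'^2}{\alpha b2^{j-1}}\mathbf E_aq_2\ \le\ \frac\alpha2V+\frac{4\tau L\gamma}{\alpha b}\,\gamma_j\mathbf E_aq .$$
Here we used $\gamma'\le2^{j-1}\gamma$ and $\gamma'q_2\le\gamma_jq$.

Substitute (A.4) into (A.5). The coefficient of $V$ is $\alpha/2-(1-\gamma')\alpha\le0$. By (A.2), the terms in $U_1$ and $U_2$ sum to $\gamma_j[\mu R^2+(\lambda_{j-1}-\mu)\mathbf E_aq]$. This proves the claim. ∎

### A.2 One run

Put
$$\Lambda_J=\frac{6L_f}{2^J}+\frac{16\tau LJ^3}{n_J},\qquad\epsilon_J=\mu R^2+\sup_{0\le Q\le D^2}\Big\{(\Lambda_J-\mu)Q+\sigma\sqrt{8\tau Q/n_J}\Big\}.$$

**Lemma A.3.** *Given $x_0$, the output $x^+$ of a run of depth $J$ satisfies*
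$$\mathbf EH(x^+)\le(1-\gamma_J/2)H(x_0)+\gamma_J\epsilon_J .$$

*Proof.* Let $e=w_0-f'(x_0)$, so $\mathbf Ee=0$. By (B) and Lemma A.1(a) and (b),
$$\mathbf E|\ell'(x_0,\xi)-f'(x_*)|_*^2\le2\sigma^2+4LH(x_0).$$
Lemma A.1(c) then gives $\mathbf E\|e\|_*^2\le(8\tau\sigma^2+16\tau LH(x_0))/n_J$.

Apply Lemma A.2 to $[0,2^J]$, and remove the linear perturbation as in (A.5). With $Q=\mathbf Eq$,
$$\mathbf EH(x^+)\le(1-\gamma_J)H(x_0)+\gamma_J\Big[\mu R^2+(\lambda_J-\mu)Q+\sqrt{Q\,\mathbf E\|e\|_*^2}\Big].$$
The square root is at most $\sigma\sqrt{8\tau Q/n_J}+\frac12H(x_0)+8\tau LQ/n_J$. Finally, $\lambda_J=6L_f2^{-J}+8\tau LJ^3/n_J$, so $\lambda_J+8\tau L/n_J\le\Lambda_J$. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

In the two theorems, respectively,
$$\epsilon_J=\Lambda_JD^2+\sigma D\sqrt{8\tau/n_J},\qquad\epsilon_J=\Lambda_JR^2+\sigma\sqrt{2\tau/n_J}\,\big(\tilde D+R^2/\tilde D\big).$$
In both cases $\epsilon_{J-1}\le2\epsilon_J$ for $J\ge2$.

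Let $h_J=\mathbf EH(\hat x_J)$, with the potential of stage $J$. Let $h_0$ be the expected stage-1 potential of the starting point. The potential is nonnegative on $X$ and decreases pointwise as $J$ grows. Lemma A.3, (A.3) and $0.85^6<0.4$ give
$$h_J\le0.4\,h_{J-1}+2\epsilon_J .$$
If $h_0\le\epsilon_1$, it follows that
$$\mathbf EF(\hat x_J)-\mathrm{Opt}\le h_J\le\Big(\tfrac12\,0.8^J+2\sum_{i\ge0}0.8^i\Big)\epsilon_J\le11\epsilon_J.\tag{A.6}$$
Both theorems then follow from (3.4). It remains to check that $h_0\le\epsilon_1$.

In Theorem 3.2, optimality along the ray through $x_*$ gives $\langle f'(x_*),x_*\rangle+\kappa R=0$. Hence $h_0=B(0,x_*)\le L_fR^2/2\le\epsilon_1$.

In Theorem 3.1, let $x=v[w]$ be the starting point and $e=w-f'(0)$. Smoothness, (3.1) and convexity give
$$F(x)\le\mathrm{Opt}+\langle e,x_*-x\rangle+L_fD^2/2 .$$
We have $\mathbf Ee=0$. Since $B(0,x_*)\le L_fD^2/2$, Lemma A.1 gives $\mathbf E\|e\|_*\le2\sqrt{\tau/b}\,(\sigma+D\sqrt{LL_f})$. As $n_1=2b$,
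$$h_0\le\tfrac52L_fD^2+\tau LD^2/b+2\sigma D\sqrt{\tau/b}\le\epsilon_1.\qquad∎$$

**Proof of Corollary 3.3.** Take the least $J$ with $2^J\ge CL_f\bar D^2/\epsilon$. If $b\ge\tau J^2L/L_f$, then $\Lambda_J\le22L_f2^{-J}$.

For (i), take the least such integer $b$ that also satisfies $n_J\ge C\tau\sigma^2D^2/\epsilon^2$, and apply (A.6).

For (ii), the error $e$ vanishes in Lemma A.3 and in the initialization. So (A.6) holds with $\sigma$ replaced by $0$, including in the choice of $\mu$. Take $b=\lceil\tau J^2L/L_f\rceil$. At most $6J+1$ exact gradients are computed. ∎

## Appendix B Proofs of the lower bounds

We use two published results on vectors $g_i$ in a normed space.

- **Khinchin–Kahane inequality [17].** $\mathbf E\|\sum\theta_ig_i\|^2\le2\,(\mathbf E\|\sum\theta_ig_i\|)^2$.
- **Sharp form of Elton's theorem [18].** Suppose that $g_1,\dots,g_m$ lie in the unit ball and $\mathbf E\|\sum\theta_ig_i\|\ge\delta m$. Then there are $s,t\in[c\delta,1]$ with $st\ln^{1.6}(2/t)\ge c\delta$, and a set $I$ with $|I|\ge s^2m$, such that $\|\sum_{i\in I}a_ig_i\|\ge t\sum_{i\in I}|a_i|$ for all real $a_i$.

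### B.1 Proof of Proposition 4.1

It suffices to obtain each term separately, on average over a family of distributions.

**First term.** Let $m=8n$. Choose $g_1,\dots,g_m$ attaining equality in (2.2), with $\sum|g_i|_*^2=m$. Draw hidden signs $\theta_i$. An example is the loss $-\frac\sigma2\theta_i\langle g_i,x\rangle$ with $i$ uniform, so (B) holds. The Khinchin–Kahane inequality gives
$$\mathbf E\,\mathrm{Opt}=-\frac{\sigma D}{2m}\mathbf E\Big\|\sum_i\theta_ig_i\Big\|_*\le-\frac{\sigma D}{2m}\sqrt{\tau_mm/2}.$$
Let $I$ be the set of sampled indices. It contains each $i$ with probability at most $1/8$, and the signs outside $I$ remain uniform given the sample. By (2.2),
$$\mathbf Ef(\hat x)\ge-\frac{\sigma D}{2m}\mathbf E\Big\|\sum_{i\in I}\theta_ig_i\Big\|_*\ge-\frac{\sigma D}{2m}\sqrt{\tau_mm/8}.$$
The difference is at least $\frac{\sigma D}{16}\sqrt{\tau_m/n}\ge\sigma D\rho_n/16$.

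**Second term.** Choose $g_1,\dots,g_n$ attaining equality in (2.2), with $\sum|g_i|_*^2=n$. Replace each nonzero $g_i$ by $k_i=\lceil|g_i|_*^2\rceil$ copies of $g_i/\sqrt{k_i}$. After padding with zeros, we have vectors $u_1,\dots,u_{2n}$ with $\|u_i\|_*\le|u_i|_*\le1$.

A sum of $k$ independent signs divided by $\sqrt k$ is symmetric, with mean absolute value at least $1/\sqrt2$. Jensen's inequality, the contraction principle and the Khinchin–Kahane inequality therefore give
$$\mathbf E\Big\|\sum_i\theta_iu_i\Big\|_*\ge\frac1{\sqrt2}\mathbf E\Big\|\sum_i\theta_ig_i\Big\|_*\ge\frac12\sqrt{\tau_nn}.$$
Apply Elton's theorem with $\delta=\rho_n/4\ge1/(4\sqrt n)$. It yields $I$ and $t$ with $|I|t^2\ge c\tau_n/\ln^4n$. By the Hahn–Banach theorem, for every $y\in\{\pm1\}^I$ there is $x_y\in X$ with $\langle u_i,x_y\rangle=tDy_i$ for all $i\in I$.

Draw $y$ uniformly. For each $i\in I$, give probability $1/(2n)$ to the loss $\frac L2(\langle u_i,x\rangle-tDy_i)^2$. Give the remaining probability to the zero loss. Then $\mathrm{Opt}=0$, and (B) holds with $x_*=x_y$ and no noise at $x_*$.

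Each $i$ is unsampled with probability at least $1/2$. On that event $y_i$ remains uniform, so the $i$-th loss at $\hat x$ has conditional mean at least $Lt^2D^2/2$. Thus $\mathbf Ef(\hat x)\ge|I|t^2LD^2/(8n)$. ∎

### B.2 Proof of Proposition 4.2

By rescaling, assume $D=1$ and $L_f=2$. Let $m$ be the largest even integer below $1/(32\epsilon)$. For small $c$ we have $m\ge\max\{2,1/(64\epsilon)\}$ and $\sigma m\ge1$. Put
$$a=\frac1{2m},\qquad\pi=\frac1{2\sigma^2m^2},\qquad n=\lfloor\sigma^2m^3/4\rfloor,\qquad M=8m(2n+1).$$
We show that $n$ calls do not suffice.

**The geometry.** Let $d=M^{m-1}$, $E=\mathbf R^d$, $K=\mathbf R^d_+$ and $\|\cdot\|=\|\cdot\|_1$. Write $x(I)=\sum_{s\in I}x_s$, and set
$$|x|=\max\Big(\sum_jx(I_j)^2\Big)^{1/2},$$
where the maximum is over families of disjoint intervals of $\{1,\dots,d\}$.

The unit ball of $|\cdot|_*$ is the convex hull of the vectors $\sum_ja_j\mathbf 1_{I_j}$ with disjoint intervals $I_j$ and $\sum a_j^2\le1$. By convexity, it suffices to bound the left side of (2.2) when each $g_i=\sum_ja_{ij}\mathbf 1_{I_{ij}}$ has this form and $\sum_{i,j}a_{ij}^2\le1$. For $0\le s\le d$, with $g_i(0)=0$, put
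$$\omega(s)=\sum_{i,j}a_{ij}^2\sum_{u=1}^s\big|\mathbf 1_{I_{ij}}(u)-\mathbf 1_{I_{ij}}(u-1)\big|\in[0,2].$$
At most two intervals contribute to $g_i(s)-g_i(s')$. Hence
$$\sum_i\big(g_i(s)-g_i(s')\big)^2\le2|\omega(s)-\omega(s')|.$$
So $Z(s)=\sum_i\theta_ig_i(s)$ is subgaussian for a pseudometric of diameter at most 2, whose covering number at radius $r$ is at most $1+4/r^2$. Dudley's entropy bound gives
$$\mathbf E\max_s|Z(s)|\le C\int_0^2\sqrt{\ln(1+4/r^2)}\,dr .$$
With the Khinchin–Kahane inequality, this bounds $\sup_k\tau_k$ by an absolute constant.

**The function.** Let $A_0=\{1,\dots,d\}$. For $t=1,\dots,m-1$, let $A_t$ be chosen uniformly among the $M$ equal subintervals of $A_{t-1}$. Put $S_t=A_{t-1}\setminus A_t$ for $t<m$, and $S_m=A_{m-1}$. These sets partition $A_0$, and each is a union of at most two intervals. Thus $\sum_tx(S_t)^2\le2|x|^2$ and $|\mathbf 1_{S_t}|_*^2\le2$.

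Let $\phi$ vanish on $[2a,\infty)$, with $\phi'(z)=\max(-a,z-2a)$ for $z\le2a$. Define
$$f(x)=\sum_{t=1}^m\phi(x(S_t)).$$
This function is convex and nonnegative, and its gradient is 2-Lipschitz for $|\cdot|$. Placing mass $1/m$ on each $S_t$ shows that $\mathrm{Opt}=0$. Moreover,
$$f'(x)=-a\mathbf 1+\sum_t\psi_t(x)\mathbf 1_{S_t},\qquad \psi_t(x)=\phi'(x(S_t))+a\in[0,a],$$
and $\psi_t(x)=0$ whenever $x(S_t)\le a$.

**The oracle.** For $x\in X$, let $k=k(x)$ be the largest $t\le m$ with $x(A_{t-1})>a$, or $1$ if there is none. Then $\psi_t(x)=0$ for $t>k$. With $\xi$ a Bernoulli($\pi$) variable, set
$$G(x,\xi)=-a\mathbf 1+\sum_{t<k}\psi_t(x)\mathbf 1_{S_t}+\frac\xi\pi\,\psi_k(x)\mathbf 1_{S_k}.$$
This oracle is unbiased, with variance at most $2a^2/\pi=\sigma^2$.

**Progress of a method.** Let $\nu$ be one plus the number of earlier calls with $\xi=1$. Consider a modified execution in which the oracle uses $\min(k(x),\nu)$ in place of $k(x)$. Given $x$, its answer depends only on $A_0,\dots,A_{\nu-1}$ if $\xi=0$, and only on $A_0,\dots,A_\nu$ if $\xi=1$.

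Condition on all the draws $\xi$ and on the method's randomness. In the modified execution, a point submitted while the counter equals $\nu$ is a function of $A_0,\dots,A_{\nu-1}$. For $\nu\le m/2$, Markov's inequality gives
$$\mathbf P\big(x(A_\nu)>a\big)\le\frac1{aM}=\frac1{4(2n+1)}.$$
There are at most $2n+1$ points, including the output. Since $n\pi\le m/8$, the final counter exceeds $m/2$ with probability at most $1/4$.

Hence, with probability at least $1/2$, the counter stays at most $m/2$ and every point satisfies $x(A_\nu)\le a$. On this event $k(x)\le\nu$ at every call, so the modified execution coincides with the true one. The output then has $\hat x(S_t)\le a$ for all $t>m/2$, and
$$f(\hat x)\ge\frac m2\cdot\frac{a^2}2=\frac1{16m}.$$
Therefore $\mathbf Ef(\hat x)-\mathrm{Opt}\ge1/(32m)>\epsilon$ for some fixed choice of the intervals $A_t$. ∎
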